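# Tight Bounds for Randomized Distributed Approximation of the Semi-matching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-matching in a bipartite graph of clients and servers assigns every client to an adjacent server, and a server with $d$ clients contributes $\binom{d+1}{2}$ to its cost. We determine the randomized complexity of approximating the minimum cost, in expectation, in the LOCAL model. If servers have degree at most $\Delta$ and clients have degree at most $b$, where $2\le b\le\Delta$, then for every fixed ratio $\rho>1$ the number of rounds is
$$\Theta\left(\log\log\Delta+\frac{\log b\cdot\log\log\log b}{\log\log b}\right).$$
For constant $b$ this is $\Theta(\log\log\Delta)$, and a deterministic algorithm attains it. For $b=\Delta$ it exceeds the complexity of approximate maximum matching by a factor of order $\log\log\log\Delta$. We also find the trade-off between time and approximation for all ratios $\rho\ge2$, and give a deterministic $(1+\varepsilon)$-approximation in $O(\log\log\Delta+\log^3b)$ rounds for fixed $\varepsilon$. None of these running times depends on the size of the network.

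## 1 Introduction

Let $G=(V,U,E)$ be a bipartite graph, where $V$ is a set of *servers* and $U$ is a set of *clients*. Every server has degree at most $\Delta$, and every client has degree between $1$ and $b$. A *semi-matching* is a set $M\subseteq E$ containing exactly one edge at each client. Writing $d_M(v)$ for the number of clients that $M$ gives to the server $v$, we put
$$\mathrm{cost}(M)=\sum_{v\in V}\binom{d_M(v)+1}{2}.$$
This is the sum of the completion times when each client brings one unit job. The minimum cost is denoted by $\mathrm{opt}$.

We work in the LOCAL model, with $G$ as the network. In each synchronous round, a vertex exchanges messages of arbitrary size with its neighbors. A vertex knows its side, its unique identifier, and the bounds $\Delta$ and $b$. A randomized algorithm uses private random bits, runs for a prescribed number of rounds, and always returns a semi-matching. It is a *$\rho$-approximation* if its expected cost is at most $\rho\cdot\mathrm{opt}$ on every input.

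Let $r(\Delta,b,\rho)$ be the least number of rounds in which a $\rho$-approximation is possible on all graphs with the given degree bounds. Our aim is to determine this function. Throughout, $\log x$ means $\max\{1,\log_2x\}$.

### 1.1 Related Work

The term semi-matching is due to Harvey, Ladner, Lovász and Tamir [19], who studied exact sequential algorithms. Our starting point is the work of Czygrinow, Hańćkowiak, Szymańska and Wawrzyniak [13, 14]. They showed that an exact solution needs $\Omega(|V|)$ rounds, whereas a 2-approximation can be found deterministically in $O(\Delta^5)$ rounds. They also considered large $\Delta$ and small $b$. There they obtained a constant ratio in $O(ab^2)$ rounds, provided that all server degrees lie in $[\Delta/a,\Delta]$ and $\Delta>ab$.

The 2-approximation of [13] is a *non-swappable* semi-matching, one that cannot be improved by moving a single client. Brandt, Keller, Rybicki, Suomela and Uitto [11] compute such a semi-matching in $O(b\Delta^4)$ rounds and prove that this task needs $\Omega(\Delta)$ rounds. They ask whether a 2-approximation can be found in $o(\Delta)$ rounds by other means.

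A second line of work allows time polylogarithmic in the number of vertices and also controls the maximum load. After the algorithm of Halldórsson, Köhler, Patt-Shamir and Rawitz [18], a constant approximation of all $\ell_p$-norms of the loads was given by Assadi, Bernstein and Langley [3]. Ahmadian, Liu, Peng and Zadimoghaddam [1] obtained nearly optimal fractional assignments. Bernstein, Gupta and Wang [9] recently treated the maximum load on unrelated machines.

For maximum matching and minimum vertex cover, Kuhn, Moscibroda and Wattenhofer [20] proved that a constant approximation needs $\Omega(\log\Delta/\log\log\Delta)$ rounds (see also [12]). This bound is attained for both problems [6, 7].

### 1.2 Main Result

Define
$$T(\Delta,b,\rho)=\log\frac{\log\Delta}{\log\rho}+\frac{\log b}{\log(\rho\log b)}\cdot\log\frac{\log\log b}{\log\rho}.$$

**Theorem 1.** *There is an absolute constant $C$ such that for all $2\le b\le\Delta$ and $\rho\ge2$,*
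$$T(\Delta,b,\rho)/C-C\ \le\ r(\Delta,b,\rho)\ \le\ C\cdot T(\Delta,b,\rho).$$

Fixed ratios closer to one are asymptotically no harder.

**Theorem 2.** *For all $b,\Delta\ge2$ and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation can be computed*

*a) by a randomized algorithm in $O\left(\log\log\Delta+(\log\log\log b+\varepsilon^{-10})\frac{\log b}{\log\log b}\right)$ rounds;*

*b) by a deterministic algorithm in $O(\log\log\Delta+\log^3b+\varepsilon^{-10}\log^2b)$ rounds.*

**Corollary 1.** *Fix $\rho>1$. As $\Delta\to\infty$, uniformly in $2\le b\le\Delta$,*
$$r(\Delta,b,\rho)=\Theta\left(\log\log\Delta+\frac{\log b\cdot\log\log\log b}{\log\log b}\right).$$
*For constant $b\ge 2$, the deterministic complexity is also $\Theta(\log\log\Delta)$. If client degrees are unrestricted, the randomized complexity is $\Theta(\log\Delta\cdot\log\log\log\Delta/\log\log\Delta)$.*

In particular, the question of [11] has a positive answer. The corollary also shows that dropping the near-regularity assumption of [13], for constant $b$, changes the complexity from constant to $\Theta(\log\log\Delta)$.

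The shape of the bound comes from a procedure that replaces an approximation ratio $R$ by $\sqrt R$ in $O(1+\log b/\log(R\log b))$ rounds. Starting from $R=\Delta$, we call it about $\log\log\Delta$ times. The last $\log\log\log b$ calls, those with $R\le\log b$, each take as long as an approximate matching. The lower bound shows that this total cannot be reduced. It nests several hard matching instances so that each of them stays hidden until the previous one has been resolved.

Several ingredients come from earlier work. The rule for raising edge values in Lemma 1 follows [7, 8], and the trimming of large degrees is as in [21]. Geometrically increasing capacities were used in [3], and the Cauchy–Schwarz comparison with the optimum is familiar from online load balancing [5]. Section 2.3 adapts the auction algorithm [10] in the manner of [4]. The matrix in Lemma 9 is a condensed form of the construction of [20], from which we also take the use of lifts of large girth. Chaining gadgets to delay color refinement is an idea known from graph isomorphism [17].

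### 1.3 Organization

Section 2 contains the algorithms. Section 3 proves the lower bounds and completes the proofs of Theorem 1 and Corollary 1. We make no attempt to optimize constants.

## 2 Main Algorithm

The algorithm first computes a fractional constant approximation, then rounds it, and finally improves the ratio to $1+\varepsilon$.

### 2.1 Notation and Fractional Matchings

For $x\colon E\to\mathbb R_{\ge0}$ and a vertex $z$, let $x(z)$ be the sum of $x$ over the edges at $z$. We call $x$ a *fractional semi-matching* if $x(u)=1$ for every client $u$. In that case we put
$$Q(x)=\sum_{v\in V}x(v)^2,\qquad \lambda_u=\sum_{v}x_{uv}\,x(v),$$
so that $\sum_u\lambda_u=Q(x)$. Semi-matchings are identified with their indicator vectors.

Fix an optimal semi-matching $M^*$, let $v_u^*$ be the server of $u$ in $M^*$, and put $Q^*=Q(M^*)$. Since $\mathrm{cost}(M)=(Q(M)+|U|)/2$, every semi-matching satisfies
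$$|U|\le\mathrm{cost}(M)\le Q(M)\le2\,\mathrm{cost}(M).$$
The Euclidean norm on $\mathbb R^V$ is denoted by $\|\cdot\|$.

The first fact explains why client degrees much larger than $\Delta$ need not be considered.

**Fact 1.** *Let $0<\varepsilon\le1$ and $D=\lceil\Delta/\varepsilon\rceil$. If every client of degree more than $D$ keeps only $D$ arbitrary edges, the optimum grows by a factor of at most $1+\varepsilon$.*

*Proof.* Put $1/D$ on the remaining edges of these clients. This is a fractional matching that covers them and gives each server at most $\varepsilon$. By integrality of the bipartite matching polytope, there is a random matching that covers these clients and uses each server with probability at most $\varepsilon$. Reassign them according to it. Removing a client from $M^*$ saves at least $1$, and inserting it at $v$ costs at most $1+d_{M^*}(v)$. So the expected increase is at most $\varepsilon|U|\le\varepsilon\cdot\mathrm{opt}$. ∎

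**Fact 2.** *Let $\gamma\ge2$, and let $0\le z_\ell\le A\ell$ for $\ell$ in a finite subset of $\{1,\gamma,\gamma^2,\dots\}$. Then $(\sum_\ell z_\ell)^2\le4A\sum_\ell\ell z_\ell$.*

*Proof.* The left side is at most $2\sum_\ell z_\ell\sum_{\ell'\le\ell}z_{\ell'}$, and the inner sum is at most $2A\ell$. ∎

Suppose now that each server $v$ has an integer capacity $f(v)$, and put $f(u)=1$ for clients. An *$f$-matching* is a set of edges with at most $f(z)$ edges at each vertex $z$. Servers of capacity zero are ignored. A vertex $z$ is *full* in $x$ if $x(z)\ge f(z)$.

**Lemma 1.** *For every $\gamma\ge1$ there is a deterministic procedure* Fill$(\gamma)$ *which in $O(1+\log b/\log(\gamma\log b))$ rounds finds $x\colon E\to\mathbb R_{\ge0}$ such that*

*a) $x(z)\le2\gamma f(z)$ for every vertex $z$;*

*b) every edge has a full endpoint;*

*c) every nonzero value $x_e$ is at least $1/b$.*

*Proof.* Let $s=2$ if $\gamma\ge\log b$, and $s=2\lceil\sqrt{\log b}\rceil$ otherwise. A server with more than $bf(v)$ edges discards all but $bf(v)$ of them. The remaining edges are *active* and have increment $1/b$. Starting from $x=0$, repeat the following iteration.

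1. Every active edge adds its increment to $x_e$. A vertex $z$ is *busy* if $x(z)$ has just grown by at least $f(z)/s$.
2. Edges with a full endpoint become inactive.
3. Every active edge with no busy endpoint multiplies its increment by $\gamma s$.

A server that discarded edges is full after the first iteration. Hence b) holds once no edge is active, and c) is clear.

In each iteration $x(z)$ grows by at most $\gamma f(z)$. This is true of the first iteration. If $z$ is busy, no increment at $z$ increases. If $z$ is not busy, its increments in the next iteration sum to at most $\gamma s\cdot f(z)/s$. Since a full vertex receives nothing more, a) follows.

Consider the iterations after which a given edge is still active. Each of its endpoints is busy in fewer than $s$ of them. In each of the others, the increment is less than $1$ and is multiplied by $\gamma s$. So there are $O(s+\log b/\log(\gamma s))$ iterations, which gives the stated bound for both choices of $s$. ∎

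From now on, $\tau$ stands for $\log b/\log\log b$ in the randomized case and for $\log^2b$ in the deterministic case. In the deterministic case, all statements about expectations hold with certainty. We use one result of Fischer [16, Lemma 4.2]: in a 2-colored bipartite graph of maximum degree $D$, a constant approximation of a maximum matching can be found deterministically in $O(\log^2D)$ rounds.

Given an $f$-matching $N$, a *residual matching* is an $(f-d_N)$-matching of the clients not covered by $N$.

**Lemma 2.** *a) In $O(\tau)$ rounds one can find an $f$-matching whose expected size is at least an absolute constant fraction of the maximum.*

*b) For $0<\delta<1$, in $O(\tau\log(1/\delta))$ rounds one can find an $f$-matching whose largest residual matching has expected size at most $\delta|U|$.*

*Proof.* Let $x$ be the output of Fill$(1)$, and let $|x|=\sum_ex_e$. By Lemma 1b), every $f$-matching has at most $\sum_{z\text{ full}}f(z)\le2|x|$ edges.

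Each server $v$ distributes its edges with $x_e>0$ among copies of itself, closing a copy as soon as its weight reaches $2$. As $x(v)\le2f(v)$, there are at most $f(v)$ copies. So every matching of the resulting graph is an $f$-matching of the original one. As $x_e\le2$, each copy has weight at most $4$ and therefore degree at most $4b$.

The vector $x/4$ is a fractional matching of the new bipartite graph, which thus has a matching of size at least $|x|/4$. In the deterministic case we apply Fischer's algorithm. In the randomized case we mark each edge independently with probability $x_e/12$, and keep a marked edge if no adjacent edge is marked. The edges adjacent to $e$ have total weight at most $6$, so the expected size is at least $|x|/24$. This proves a).

For b), apply a) repeatedly to the residual instance. Adding $k$ edges lowers the size of the largest residual matching by at least $k$. Its expectation therefore shrinks by a constant factor in each repetition. ∎

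### 2.2 A Square-Root Procedure and Its Analysis

The procedure Refine takes a fractional semi-matching $x$ and an integer $\gamma$. Each client uses its share $\lambda_u$ of $Q(x)$ to select seventeen capacities, and tries them in increasing order. Every call of Fill starts with empty servers.

**Algorithm 1.** Refine$(x,\gamma)$

```
1: each client u lets ℓ_u be the least of 1, γ, γ², ... that is at least λ_u/γ^16
2: all clients are waiting
3: for j = 0 to 16 do
4:     for every ℓ in {1, γ, γ², ...} in parallel do
5:         run Fill(γ), with capacity ℓ at each server, on the edges of
               the waiting clients u with γ^j·ℓ_u = ℓ
6:         each full client stops waiting; its values from this call,
               scaled to sum to 1, become its values in x'
7:     end for
8: end for
9: each waiting client copies its values from x to x'
10: return x'
```

**Lemma 3.** *If $\gamma\ge2^{11}$ and $Q(x)\le\gamma^{16}Q^*$, then* Refine *returns a fractional semi-matching $x'$ with $Q(x')\le\gamma^8Q^*$. It takes $O(1+\log b/\log(\gamma\log b))$ rounds.*

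*Proof.* The running time follows from Lemma 1. Let $z_{v,\ell}$ be the total weight that $v$ receives in calls of capacity $\ell$, including the weight from clients that do not become full. Put $z_v=\sum_\ell z_{v,\ell}$, and define $\zeta$ by $\|z\|=\zeta\sqrt{Q^*}$. By the Cauchy–Schwarz inequality,
$$\sum_uz_{v_u^*}=\sum_vd_{M^*}(v)z_v\le\zeta Q^*.\tag{1}$$

Let $\mu_u$ be the last capacity tried by $u$. The capacities tried by $u$ sum to at most $2\mu_u$, and $u$ contributes weight at most $2\gamma$ to each call. Also $z_{v,\ell}\le17\cdot2\gamma\ell$. Fact 2 now gives
$$\|z\|^2\le136\gamma\sum_{v,\ell}\ell z_{v,\ell}\le544\gamma^2\sum_u\mu_u.\tag{2}$$

If $u$ is still waiting after trying capacity $\ell$, then all its servers were full in that call, and so $z_{v_u^*}\ge\ell$. Hence $\mu_u\le\ell_u+\gamma z_{v_u^*}$. Since $\ell_u\le1+\lambda_u/\gamma^{15}$, we have $\sum_u\ell_u\le|U|+\gamma Q^*\le2\gamma Q^*$. Together with (1) and (2), this yields $\zeta^2\le544\gamma^3(2+\zeta)$. Therefore
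$$\zeta\le544\gamma^3+2\le545\gamma^3.$$

Let $w_v$ be the weight placed on $v$ in step 9. A client that waits to the end satisfies $\lambda_u\le\gamma^{16}\ell_u\le z_{v_u^*}$. As $w_v\le x(v)$, inequality (1) gives
$$\|w\|^2\le\sum_vw_v\,x(v)=\sum_{u\text{ waiting}}\lambda_u\le\zeta Q^*.$$
Finally, $x'(v)\le z_v+w_v$, so
$$\sqrt{Q(x')/Q^*}\le\zeta+\sqrt\zeta\le1090\gamma^3\le\gamma^4.\qquad∎$$

**Theorem 3.** *For every $R\ge2^{128}$, a fractional semi-matching $x$ with $Q(x)\le RQ^*$ can be found deterministically in $O(T(\Delta,b,R))$ rounds.*

*Proof.* Put $\gamma_i=2^{2^i}$, so that $\gamma_i^8=\gamma_{i-1}^{16}$. Let $I=\lceil\log\log\Delta\rceil$, and let $i_0\ge4$ be the largest index with $\gamma_{i_0}^8\le R$. An arbitrary semi-matching has $Q\le\Delta|U|\le\gamma_IQ^*$, which suffices if $I<i_0$. Otherwise apply Refine to it with $\gamma_I,\gamma_{I-1},\dots,\gamma_{i_0}$. By Lemma 3 the result is as required, and the number of rounds is of order
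$$\sum_{i=i_0}^I\left(1+\frac{\log b}{2^i+\log\log b}\right).$$
Here $2^{i_0}=\Theta(\log R)$, so there are $O(\log(\log\Delta/\log R))$ terms. Each fraction is $O(\log b/\log(R\log b))$. There are $O(\log(\log\log b/\log R))$ fractions with $2^i\le\log\log b$, and the others are bounded by a geometric series with sum $O(\log b/\log(R\log b))$. ∎

**Lemma 4.** *A fractional semi-matching $x$ can be rounded to a semi-matching $M$*

*a) with $\mathbb E\,Q(M)\le Q(x)+|U|$, in $O(1)$ randomized rounds;*

*b) with $Q(M)=O(Q(x)+|U|)$, in $O(\log^3b)$ deterministic rounds.*

*Proof.* For a), each client $u$ independently chooses $v$ with probability $x_{uv}$. Then $d_M(v)$ has mean $x(v)$ and variance at most $x(v)$.

For b), let $\ell_u$ be the least of $1,2,4,\dots$ that is at least $\lambda_u$. Put $U_\ell=\{u:\ell_u=\ell\}$ and $B=\sum_u\ell_u\le|U|+2Q(x)$. By Markov's inequality, a client of $U_\ell$ has at least half of its weight on servers with $x(v)\le2\ell$. Restricting to these servers and rescaling gives a fractional semi-matching $x^\ell$ of $U_\ell$ with all loads at most $4\ell$. By integrality of flows, every subset of $U_\ell$ can be assigned integrally with capacity $4\ell$.

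In stage $i=1,2,\dots$, for all $\ell$ in parallel, apply Lemma 2a) to the unassigned clients of $U_\ell$, with a fresh capacity of $4\ell$ at every server. For an absolute constant $\theta<1$, at most $\theta^i|U_\ell|$ clients of $U_\ell$ remain after stage $i$. By Fact 2, the loads created in stage $i$ have squared norm at most $16\theta^{i-1}B$.

Stop after $k=O(\log b)$ stages, where $\theta^k\le1/b$. Each remaining client of $U_\ell$ takes an edge with $x^\ell_e\ge1/b$. This gives each server at most $4b\ell$ clients of $U_\ell$, so by Fact 2 these loads have squared norm at most $16b\theta^kB\le16B$. Summing the norms of all stages gives $\sqrt{Q(M)}=O(\sqrt B)$. ∎

### 2.3 From a Constant Ratio to $1+\varepsilon$

**Theorem 4.** *Let $0<\varepsilon\le1$ and $\eta=2^{-h}$, where $h$ is a positive integer. Given a semi-matching $M_0$, in $O(\eta^{-5}\tau)$ rounds one can find a semi-matching $M$ with*
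$$\mathbb E\,\mathrm{cost}(M)\le(1+\varepsilon)\left(\mathrm{opt}+32\eta\,Q(M_0)/\varepsilon\right).$$

To prove this we pass to a matching problem with penalties. Let $\lambda_u$ be the load of the server of $u$ in $M_0$. The *penalty* $W_u$ is the least power of two that is at least $2\lambda_u/\varepsilon$. Then
$$S:=\sum_uW_u\le4Q(M_0)/\varepsilon.$$

A *slot* is a pair $s=(v,i)$, where $v\in V$ and $i$ is a positive integer, and its cost is $c(s)=i$. In the *slot graph*, a client $u$ is adjacent to $(v,i)$ if $uv\in E$ and $\eta W_u<i\le W_u$. For a matching $N$ of this graph, call a client *free* if $N$ does not cover it, and put
$$\Phi(N)=\sum_{us\in N}c(s)+\sum_{u\text{ free}}W_u.$$

**Lemma 5.** *a) Some matching $N^*$ has $\Phi(N^*)\le\mathrm{opt}+\eta S$.*

*b) Given a matching $N$, send each matched client to the server of its slot and each free client to its server in $M_0$. The resulting semi-matching has cost at most $(1+\varepsilon)\Phi(N)$.*

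*Proof.* a) Order the clients of each server $v$ in $M^*$ by nondecreasing penalty. Give the $j$-th client $u$ the slot $(v,j+\lfloor\eta W_u\rfloor)$, unless its cost exceeds $W_u$, in which case leave $u$ free. These slots are distinct, and $u$ contributes at most $j+\eta W_u$ to $\Phi$.

b) Suppose that $v$ receives $d_v$ matched clients and $w_v$ free clients. Since $d_vw_v\le\varepsilon d_v^2/2+w_v^2/(2\varepsilon)$, we have
$$\binom{d_v+w_v+1}{2}\le(1+\varepsilon)\binom{d_v+1}{2}+\frac2\varepsilon w_v^2.$$
The used slots of $v$ cost at least $\binom{d_v+1}{2}$. Moreover, $\sum_vw_v^2\le\sum_{u\text{ free}}\lambda_u\le\frac\varepsilon2\sum_{u\text{ free}}W_u$. ∎

The following auction keeps a *price* $\pi(s)$ for each slot and an *offer* $t_u$ for each client. A client is *active* if it is free and $t_u\le W_u$. Put $J=3/\eta^2$ and $\delta=\eta^4/(3h)$.

**Algorithm 2.** Auction

```
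1: N = ∅;  π(s) = c(s) for all slots;  t_u = ηW_u for all clients
2: for k = 1 to J do
3:     N_k = N
4:     for each (a, j) in {0, ..., h−1} × {1, ..., 1/η}, in turn, do
5:         for each power of two W with log₂W ≡ a (mod h), in parallel, do
6:             t = jηW; the bidders are the active u with W_u = W and t_u = t
7:             a slot s = (v, i) is available if ηW < i ≤ W and π(s) ≤ t
8:             apply Lemma 2b) to the bidders, where f(v) is the number of
                   available slots of v
9:             matched bidders win distinct available slots of their servers;
                   each such slot gets price t + ηW, and its old owner becomes free
10:            every other bidder u loses, and increases t_u by ηW
11:        end for
12:    end for
13: end for
14: return N_1, ..., N_J
```

Call one execution of lines 5–11 a *step*. Two values of $W$ in the same step differ by a factor of at least $1/\eta$, so they use disjoint sets of slots. There are $Jh/\eta=\eta/\delta$ steps.

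**Lemma 6.** $\mathbb E\min_k\Phi(N_k)\le\Phi(N^*)+5\eta S$.

*Proof.* Prices never decrease, and a slot whose price has increased always has an owner. A slot owned by $u$ has price $t_u+\eta W_u\le(1+\eta)W_u$. Thus the total increase $\Pi=\sum_s(\pi(s)-c(s))$ never exceeds $2S$.

A win by $u$ increases $\Pi$ by at least $\eta W_u$, and $u$ loses at most $1/\eta$ times. So the sum of $W_u$ over all bids is at most $3S/\eta$. A client that is active at the start of iteration $k$ bids during that iteration. Hence, for some $k$, the clients active at the start of iteration $k$ have total penalty at most $3S/(\eta J)=\eta S$.

Let $s_u^*$ be the slot of $u$ in $N^*$, if there is one. Call $u$ *unlucky* if in some step it loses with an offer $t$, although $\pi(s_u^*)\le t$ after that step. In this case $s_u^*$ was available and was not won. So, for a given step and a given $W$, such bidders form a residual matching. By Lemma 2b), their total penalty over all $W$ has expectation at most $\delta S$. The total penalty of all unlucky clients therefore has expectation at most $\eta S$. Every other client covered by $N^*$ satisfies, at all times,
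$$\pi(s_u^*)\ge t_u-\eta W_u.\tag{3}$$

Consider the start of the iteration $k$ chosen above. Let $a_u$ be the current price of the slot of $u$ in $N_k$, or $W_u$ if there is none. Define $a_u^*$ in the same way from $N^*$. Then
$$\Phi(N_k)=\sum_ua_u-\Pi,\qquad\Phi(N^*)\ge\sum_ua_u^*-\Pi.$$
We bound $a_u-a_u^*$ in four cases.

- If $u$ is active, it is at most $W_u$.
- If $u$ is unlucky, it is at most $2W_u$.
- If $u$ is free in $N^*$, it is at most $\eta W_u$.
- Otherwise $u$ owns a slot or has $t_u>W_u$. So $a_u\le t_u+\eta W_u$, and by (3) the difference is at most $2\eta W_u$.

Summing and taking expectations gives at most $\eta S+2\eta S+2\eta S$. ∎

The vertices cannot agree on the best index $k$. Instead they merge the matchings locally.

**Lemma 7.** *Given matchings $N,N'$ of the slot graph and an integer $m\ge1$, in $O(m)$ deterministic rounds one can find a matching $N''$ with $\Phi(N'')\le\min\{\Phi(N),\Phi(N')\}+2S/m$.*

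*Proof.* Give the edge $us$ the weight $W_u-c(s)\in[0,W_u]$. Then $\Phi$ equals $S$ minus the weight of the matching. Keep $N\cap N'$, and consider the components of the symmetric difference. On a cycle, both matchings cover the same vertices and so have equal weight, and we keep $N$. On a path with at most $2m$ clients, we keep the heavier matching.

On a longer path, let $u_1$ have the least penalty among the first $m$ clients, and let $u_2$ have the least penalty among the last $m$. Leave both free. Keep the heavier matching on each of the two outer pieces, and keep $N$ on the middle piece.

Deleting $u_1$ and $u_2$ costs either matching at most $W_{u_1}+W_{u_2}$. The middle piece ends in slots adjacent to $u_1$ and $u_2$, and both matchings cover all its other vertices. Their weights on this piece therefore differ by at most $\max\{W_{u_1},W_{u_2}\}$. The loss against either matching is thus at most $2(W_{u_1}+W_{u_2})$, which is at most $2/m$ times the total penalty on the path.

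The result differs from $N$ only within distance $O(m)$ of the ends of paths. With ties broken by identifiers, it can be computed in $O(m)$ rounds. ∎

*Proof of Theorem 4.* Run Auction, and merge $N_1,\dots,N_J$ one by one using Lemma 7 with $m=J/\eta$. By Lemmas 5a), 6 and 7, the result $N$ has $\mathbb E\,\Phi(N)\le\mathrm{opt}+8\eta S$. Now apply Lemma 5b). The auction has $3h/\eta^3$ steps of $O(h\tau)$ rounds each, and the merging takes $O(J^2/\eta)=O(\eta^{-5})$ rounds. ∎

*Proof of Theorem 2.* Theorem 3 with $R=2^{128}$, followed by Lemma 4, gives $M_0$ with $\mathbb E\,Q(M_0)\le C_0\cdot\mathrm{opt}$ for an absolute constant $C_0\ge1$. Apply Theorem 4 with the largest $\eta=2^{-h}$ not exceeding $\varepsilon^2/(32C_0)$. In $O(\varepsilon^{-10}\tau)$ further rounds we obtain expected cost at most $(1+\varepsilon)^2\,\mathrm{opt}$. It remains to replace $\varepsilon$ by $\varepsilon/3$. ∎

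## 3 Lower Bounds via Indistinguishable Graphs

In this section $\rho\ge2$ and $R=\lceil50\rho\rceil$. We prove one bound for each term of $T$. The implied constants are absolute.

**Theorem 5.** *For $\Delta\ge2$, we have $r(\Delta,2,\rho)\ge2\log\frac{\log\Delta}{\log\rho}-O(1)$.*

**Theorem 6.** *For $b\ge2$, we have $r(b,b,\rho)\ge\Omega\left(\frac{\log b}{\log(\rho\log b)}\cdot\log\frac{\log\log b}{\log\rho}\right)-O(1)$.*

### 3.1 Types and Twins

It is convenient to build bipartite multigraphs, in which the clients are sometimes colored. The *$0$-type* of a vertex is its side, together with its color if it has one. Its *$(s+1)$-type* consists of its $s$-type and the multiset of $s$-types of its neighbors, counted with edge multiplicity. Two multigraphs on the same vertex set are *$t$-twins* if every vertex has the same $t$-type in both. We write $N_G(P)$ for the set of neighbors of a set $P$ in $G$.

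**Fact 3.** *Let $uv$ and $u'v'$ be edges, where $u,u'$ have the same $t$-type and so do $v,v'$. Replacing these edges by $uv'$ and $u'v$ produces a $t$-twin.*

*Proof.* Suppose that all $s$-types are unchanged, where $s<t$. The replacement preserves the multiset of $s$-types around every vertex, so all $(s+1)$-types are unchanged. ∎

We call this operation a *switch*. Since it preserves $t$-types, switches may be repeated.

**Lemma 8.** *Let $2\le b\le\Delta$, and let $G^+,G^-$ be uncolored $t$-twins with client degrees in $[1,b]$ and server degrees at most $\Delta$. Suppose that $G^+$ has a semi-matching $M$, and that some nonempty set $P$ of clients satisfies*
$$\frac{|P|^2}{|N_{G^-}(P)|}>2\rho\,Q(M).$$
*Then $r(\Delta,b,\rho)\ge t-1$.*

*Proof.* We use covering graphs, as in [2, 20], and may assume $t\ge2$. By [15], there is a $\Delta$-regular graph of girth greater than $2t+1$ with $\Delta^{O(t)}$ vertices. Passing to its double cover, we obtain such a graph $\Gamma$ that is bipartite. Let $g$ be its number of vertices. By König's theorem, the edges of $\Gamma$, $G^+$ and $G^-$ can be properly colored with $\Delta$ colors.

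For $\sigma\in\{+,-\}$, the vertices of $\widetilde G^\sigma$ are the pairs $(z,a)$, with $z$ in $G^\sigma$ and $a$ in $\Gamma$. Join $(z,a)$ to $(z',a')$ whenever $zz'$ and $aa'$ are edges of the same color. The edges at $(z,a)$ correspond bijectively to those at $z$, so degrees and types are preserved. They also map injectively to the edges at $a$. Hence $\widetilde G^\sigma$ is simple and has girth greater than $2t+1$.

Thus all balls of radius $t$ are trees. Such a rooted tree is determined by the $t$-type of its root, because the multiset of $(s-1)$-types of the children of a vertex is determined by its own $s$-type and the $(s-1)$-type of its parent. So every vertex has isomorphic balls of radius $t$ in $\widetilde G^+$ and $\widetilde G^-$.

Run an algorithm of at most $t-2$ rounds on both graphs, with uniformly random identifiers and port numbers. The load of a server is determined by its ball of radius $t$ and the random data in it. The expected cost is therefore the same on both graphs. For a $\rho$-approximation, it is at most $\rho gQ(M)$ on $\widetilde G^+$, since $M$ lifts to that graph. In $\widetilde G^-$, some $g|P|$ clients have only $g|N_{G^-}(P)|$ neighbors. By convexity, every semi-matching there costs at least $g|P|^2/(2|N_{G^-}(P)|)>\rho gQ(M)$, a contradiction. ∎

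### 3.2 Clients of Degree Two

*Proof of Theorem 5.* Let $m=\lfloor\log_2(\log\Delta/\log 4R)\rfloor$. As $\log4R=\Theta(\log\rho)$, it suffices to prove that $2m-3$ rounds are needed when $m\ge2$.

Take a rooted tree of servers with levels $0,\dots,m$. Level $i$ has $s_i$ vertices, where $s_0=1$, and for $i<m$ each of them has $c_i=2^{i+1}Rs_i$ children. The quantity $2^{i+2}Rs_i$ is squared when $i$ increases by one. Hence
$$D:=s_m=c_0c_1\cdots c_{m-1}\le(4R)^{2^m}\le\Delta.$$

Put $\mu_{-1}=0$ and $\mu_i=(D-\mu_{i-1})/c_i$ for $0\le i<m$. By induction, $\mu_i$ is a positive multiple of $c_{i+1}\cdots c_{m-1}$ and is at most $D/c_i$. Replace each tree edge between levels $i$ and $i+1$ by $\mu_i$ clients adjacent to its two ends. Every server outside level $m$ now has degree $D$.

Let $G^+$ consist of two copies of this graph. Assigning each client to the child end of its tree edge gives a semi-matching $M$ with
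$$Q(M)=2\sum_{i<m}s_ic_i\mu_i^2\le2D^2\sum_{i<m}\frac{s_i}{c_i}\le\frac{2D^2}{R}.$$

A vertex at distance at least $s$ from level $m$ has the $s$-type of a vertex of the infinite tree with server degree $D$ and client degree $2$. Put $t=2m-2$. Then all servers on levels $0$ and $1$ have the same $t$-type, and so do all clients between these levels.

Let $o,o'$ be the two roots, and let $P$ be the set of the $D$ clients adjacent to $o$. For $u\in P$, let $v$ be its other server and let $u'$ be its copy. Switch $uv,u'o'$ to $uo',u'v$. Doing this for all $u\in P$ gives a $t$-twin $G^-$ with $N_{G^-}(P)=\{o,o'\}$. Since $D^2/2>2\rho\cdot2D^2/R$, Lemma 8 applies. ∎

### 3.3 Clients of Large Degree

We first build a pair of colored twins in which all clients have one degree and all servers have another. Without the colors, types reveal nothing about these graphs.

**Lemma 9.** *Let $K,k\ge2$ and $L\ge1$ be integers, and put $p=Kk$. There are $(k-1)$-twins $H^+,H^-$, with clients colored positive or negative, and a nonempty set $P_H$ of negative clients, such that*

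*a) in both graphs, clients have degree $p^{k+2}$ and servers have degree $KLp^{k+2}$;*

*b) there are at most $3K|P_H|$ clients;*

*c) the negative clients can be assigned in $H^+$, and the negative clients outside $P_H$ can be assigned in $H^-$, each with sum of squared loads at most $2L|P_H|$;*

*d) $|N_{H^-}(P_H)|\le4|P_H|/(KL)$.*

*Proof.* It suffices to treat $L=1$. Indeed, replacing each client by $L$ clones with the same edges keeps the graphs twins. It multiplies the server degrees, the loads and all numbers of clients by $L$.

Put $d_i=p^{k-i}$ for $1\le i\le k$, and $d_i=0$ for $i>k$. Put $e_i=0$ for $i\ge k$, and define
$$e_{j-1}=(p-j)d_j-\sum_{i>j}d_i-e_j\qquad(j=k,k-1,\dots,2).$$
Since $p\ge k+2$ and $\sum_{i>j}d_i\le d_j$, downward induction gives $0\le e_j\le d_j$. So the following symmetric $p\times p$ matrix has nonnegative integer entries:
$$q_{ij}=\begin{cases}d_{\min(i,j)}-e_{\min(i,j)}&\text{if }|i-j|=1,\\ d_{\min(i,j)}&\text{otherwise.}\end{cases}$$
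Its row sums $g_j$ are at most $p^k$. For $2\le j\le k$,
$$g_j=\sum_{i\le j}d_i+(p-j)d_j-e_{j-1}-e_j=\sum_id_i.$$
The same value is obtained for $j>k$. Thus $g_2=\dots=g_p$.

The graph $H^-$ has negative clients $x_1,\dots,x_p$ and a set $Z$ of $Kp$ positive clients. Its servers are $y_1,\dots,y_p$ and a set $F$ of $k$ further servers. The edge multiplicities are as follows.

| | server $y_j$ | each server of $F$ |
|---|---|---|
| client $x_i$ | $p^2q_{ij}$ | $Kp\,(p^k-g_i)$ |
| each client of $Z$ | $k\,(Kp^k-g_j)$ | $g_1+\dots+g_p$ |

Summing, with $Kk=p$, shows that every client has degree $p^{k+2}$ and every server has degree $Kp^{k+2}$.

We claim that for $1\le s\le k$, the clients $x_s,\dots,x_p$ share their $(s-1)$-type, and so do the servers $y_s,\dots,y_p$. This is clear for $s=1$. Assume it for some $s<k$, and let $j\ge s+1$. For each $i<s$, the client $x_j$ has $p^2d_i$ edges to $y_i$. Its number of edges to each server of $F$ does not depend on $j$, because $j\ge2$. All its other edges go to $y_s,\dots,y_p$, and their number does not depend on $j$ either, as its degree is fixed. So $x_{s+1},\dots,x_p$ share their $s$-type. The same argument, with $Z$ in place of $F$, applies to the servers.

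For each $j>k$, switch one edge $x_jy_k$ and one edge $x_ky_j$ to $x_jy_j$ and $x_ky_k$. The required edges exist because $q_{jk}=1$. By the claim and Fact 3, the resulting graph $H^+$ is a $(k-1)$-twin of $H^-$. It has the same degrees, which proves a).

Let $P_H=\{x_{k+1},\dots,x_p\}$, so that $|P_H|\ge p/2$. There are $(K+1)p\le3K|P_H|$ clients, which is b). The edge $x_iy_i$ is present in $H^+$ for every $i$, and in $H^-$ for $i\le k$, which gives c). Finally, $N_{H^-}(P_H)\subseteq F\cup\{y_1,\dots,y_k\}$, and $2k\le4|P_H|/K$. ∎

The next step is to replace the two colors by two graphs that take a long time to tell apart.

**Definition 1.** A *$(t,c,\nu)$-pair* consists of uncolored $t$-twins $G^+,G^-$ and a nonempty set $P$ of clients such that both $G^+$ and $G^--P$ have semi-matchings with $Q\le c|P|$, and $|N_{G^-}(P)|\le\nu|P|$.

**Lemma 10.** *From a $(t,c,\nu)$-pair and integers $K,k\ge2$ and $L\ge1$, one obtains a*
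$$\left(t+k-1,\ \ 3Kc+2L,\ \ \nu+\frac4{KL}\right)\text{-pair}.$$
*Client degrees increase by $(Kk)^{k+2}$. Every server has either the degree of a server of the given pair or degree $KL(Kk)^{k+2}$.*

*Proof.* Take $H^+,H^-$ from Lemma 9. For $\sigma\in\{+,-\}$, build $\widehat G^\sigma$ from two kinds of copies.

- For each client $x$ of $H^\sigma$, take an *inner copy* of $G^+$ if $x$ is positive, and of $G^-$ if $x$ is negative. Its vertices are $(x,w)$, where $w$ runs over the vertices of $G^\pm$.
- For each client $w$ of $G^\pm$, take an *outer copy* of $H^\sigma$. Its vertices are $(z,w)$, where $z$ runs over the vertices of $H^\sigma$.

Each client lies in one inner and one outer copy, and each server lies in just one copy. The statement about degrees follows. To compare types, we prove two claims. In each, the rule that determines the type is the same for both values of $\sigma$.

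*Claim A. For $s\le t$, the $s$-type of $(z,w)$ is determined by the side of $z$ and the $s$-type of $w$.*

Here the $s$-type of $w$ is the same in $G^+$ and $G^-$. The case $s=0$ is clear. Assume the claim for some $s<t$. The inner neighbors of $(z,w)$, present when $z$ is a client, are the pairs $(z,w')$ with $w'$ adjacent to $w$. Whichever of $G^+,G^-$ is used, the multiset of $s$-types of these $w'$ is determined by the $(s+1)$-type of $w$. The outer neighbors, present when $w$ is a client, are pairs $(z',w)$ with $z'$ on the side opposite to $z$. By Lemma 9a), their number depends only on the side of $z$. This proves the claim for $s+1$.

*Claim B. For $s\ge0$, the $(t+s)$-type of $(z,w)$ is determined by $w$ and the colored $s$-type of $z$ in $H^\sigma$.*

For $s=0$ this follows from Claim A. Assume it for $s$. The inner neighbors are pairs $(z,w')$, and the multiset of these $w'$ is determined by $w$ and the color of $z$. The outer neighbors are pairs $(z',w)$, and the multiset of $s$-types of these $z'$ is determined by the $(s+1)$-type of $z$. This proves the claim for $s+1$.

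By Claim B with $s=k-1$, the graphs $\widehat G^+,\widehat G^-$ are $(t+k-1)$-twins.

Put $\widehat P=P_H\times P$. In each inner copy, use the given semi-matching of $G^+$ or of $G^--P$. By Lemma 9b), these contribute at most $3K|P_H|\cdot c|P|$ to $Q$. The unassigned clients are the pairs $(x,w)$ with $x$ negative and $w\in P$. By Lemma 9c), the outer copies accommodate all of them in $\widehat G^+$, and all those outside $\widehat P$ in $\widehat G^-$. This adds at most $|P|\cdot2L|P_H|$ to $Q$.

Finally, in $\widehat G^-$ the set $\widehat P$ has at most $|P_H|\cdot\nu|P|$ inner neighbors, since all clients of $P_H$ are negative. By Lemma 9d), it has at most $|P|\cdot4|P_H|/(KL)$ outer neighbors. ∎

*Proof of Theorem 6.* One client and one server, adjacent in $G^+$ but not in $G^-$, form a $(0,1,0)$-pair. Put $c_0=1$. For integers $m\ge1$ and $k\ge2$ to be chosen, apply Lemma 10 for $i=1,\dots,m$ with
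$$K_i=R^{4^{m-i}},\qquad L_i=K_ic_{i-1},\qquad c_i=3K_ic_{i-1}+2L_i=5K_ic_{i-1}.$$
The result is an $(m(k-1),c_m,\nu)$-pair with $\nu=\sum_i4/(K_iL_i)=\sum_i20/(K_ic_i)$. All its clients have positive degree.

Let $0\le i\le m$ and $j=m-i$. Since $R\ge5$ and $4^j\ge3j+1$,
$$\frac{c_m}{c_i}=\prod_{i'>i}5K_{i'}\le R^{\,j+(4^j-1)/3}\le R^{\,4^j-j-1}.\tag{4}$$
Consequently,
$$c_m\nu\le20\sum_{j\ge0}R^{-j-1}=\frac{20}{R-1}<\frac1{2\rho}.$$
So $|P|^2/|N_{G^-}(P)|\ge|P|/\nu>2\rho c_m|P|$, as Lemma 8 requires.

It remains to bound the degrees. Put $\Lambda=R^{4^m}$. By (4) with $i=0$, we have $K_i\le L_i\le c_m\le\Lambda$. Server degrees are thus at most $\Lambda^2(\Lambda k)^{k+2}$, and client degrees are at most $1+m(\Lambda k)^{k+2}$. Both are at most $(\Lambda k)^{k+4}$. Choose
$$m=\max\left\{1,\left\lfloor\log_4\frac{\log\log b}{\log R}\right\rfloor\right\},\qquad k=\left\lfloor\frac{\log b}{\log(\Lambda\log b)}\right\rfloor-4.$$
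Then $R^4\le\Lambda\le R^4\log b$, and so $\log(\Lambda\log b)=\Theta(\log(\rho\log b))$.

If $k<2$, then $\log b=O(\log\rho)$, and the claimed bound is trivial. Otherwise all degrees are at most $(\Lambda\log b)^{k+4}\le b$, and Lemma 8 gives $r(b,b,\rho)\ge m(k-1)-1$. Here
$$m=\Theta\left(\log\frac{\log\log b}{\log\rho}\right),\qquad k-1=\Theta\left(\frac{\log b}{\log(\rho\log b)}\right).\qquad∎$$

*Proof of Theorem 1.* The quantity $r(\Delta,b,\rho)$ is at least both $r(\Delta,2,\rho)$ and $r(b,b,\rho)$. So the lower bound follows from Theorems 5 and 6.

For the upper bound, note that $T$ changes by at most a constant factor when $\log\rho$ does. If $\rho<2^{130}$, use Theorem 2a) with $\varepsilon=1$. Otherwise apply Theorem 3 with ratio $\rho/4$, and then Lemma 4a). The expected cost is at most $(\rho/4+1)Q^*\le\rho\cdot\mathrm{opt}$. ∎

*Proof of Corollary 1.* The lower bounds follow from Theorem 1 with ratio $\max\{\rho,2\}$, and the upper bounds follow from Theorem 2. If client degrees are unrestricted, first reduce them to $O(\Delta)$ by Fact 1. ∎

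**Remark 1.** For fixed $\rho$, the graphs used for Theorem 5 have $\Delta^{O(\log\log\Delta)}$ vertices. So for constant $b\ge2$ and fixed $\rho>1$, the complexity on graphs with at most $n$ vertices, with $n$ known, is $\Theta(\log\log n)$. This holds with or without randomization.

**Remark 2.** For large $b$, we do not determine the deterministic complexity. The fractional solution of Theorem 3 is already deterministic. The gap between the two parts of Theorem 2 comes only from the rounding in Lemmas 2 and 4.

## References

1. Ahmadian, S., Liu, A., Peng, B., Zadimoghaddam, M.: Distributed load balancing: a new framework and improved guarantees. In: ITCS (2021)
2. Angluin, D.: Local and global properties in networks of processors. In: STOC (1980)
3. Assadi, S., Bernstein, A., Langley, Z.: Improved bounds for distributed load balancing. In: DISC (2020)
4. Assadi, S., Liu, S.C., Tarjan, R.E.: An auction algorithm for bipartite matching in streaming and massively parallel computation models. In: SOSA (2021)
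5. Awerbuch, B., Azar, Y., Grove, E.F., Kao, M.-Y., Krishnan, P., Vitter, J.S.: Load balancing in the $L_p$ norm. In: FOCS (1995)
6. Bar-Yehuda, R., Censor-Hillel, K., Ghaffari, M., Schwartzman, G.: Distributed approximation of maximum independent set and maximum matching. In: PODC (2017)
7. Bar-Yehuda, R., Censor-Hillel, K., Schwartzman, G.: A distributed $(2+\varepsilon)$-approximation for vertex cover in $O(\log\Delta/\varepsilon\log\log\Delta)$ rounds. J. ACM 64(3) (2017)
8. Ben-Basat, R., Even, G., Kawarabayashi, K., Schwartzman, G.: Optimal distributed covering algorithms. In: DISC (2019)
9. Bernstein, A., Gupta, A., Wang, Z.: Distributed load balancing on unrelated machines. arXiv:2607.10075 (2026)
10. Bertsekas, D.P.: The auction algorithm: a distributed relaxation method for the assignment problem. Ann. Oper. Res. 14, 105–123 (1988)
11. Brandt, S., Keller, B., Rybicki, J., Suomela, J., Uitto, J.: Efficient load-balancing through distributed token dropping. In: SPAA (2021)
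12. Coupette, C., Lenzen, C.: A breezing proof of the KMW bound. In: SOSA (2021)
13. Czygrinow, A., Hańćkowiak, M., Szymańska, E., Wawrzyniak, W.: Distributed 2-approximation algorithm for the semi-matching problem. In: DISC 2012. LNCS, vol. 7611, pp. 210–222 (2012)
14. Czygrinow, A., Hańćkowiak, M., Szymańska, E., Wawrzyniak, W.: On the distributed complexity of the semi-matching problem. J. Comput. Syst. Sci. 82(8), 1251–1267 (2016)
15. Erdős, P., Sachs, H.: Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle-Wittenberg, Math.-Nat. 12, 251–257 (1963)
16. Fischer, M.: Improved deterministic distributed matching via rounding. In: DISC (2017). Full version: arXiv:1703.00900
17. Fürer, M.: Weisfeiler–Lehman refinement requires at least a linear number of iterations. In: ICALP (2001)
18. Halldórsson, M.M., Köhler, S., Patt-Shamir, B., Rawitz, D.: Distributed backup placement in networks. Distributed Comput. 31(2), 83–98 (2018)
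19. Harvey, N.J.A., Ladner, R.E., Lovász, L., Tamir, T.: Semi-matchings for bipartite graphs and load balancing. J. Algorithms 59(1), 53–78 (2006)
20. Kuhn, F., Moscibroda, T., Wattenhofer, R.: Local computation: lower and upper bounds. J. ACM 63(2) (2016)
21. Solomon, S.: Local algorithms for bounded degree sparsifiers in sparse graphs. In: ITCS (2018)
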